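\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumitem}
\allowdisplaybreaks

\newcommand{\tmax}{t_{\max}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lref}{\Lambda_{\mathrm{ref}}}
\newcommand{\LNA}{\hat\Lambda_{\mathrm{NA}}}
\newcommand{\Zs}{Z_{\mathrm{sel}}}
\newcommand{\Zc}{Z_{\mathrm{corr}}}
\newcommand{\oB}{\mathbf{1}_B}
\newcommand{\tod}{\overset{\mathcal{D}}{\to}}
\newcommand{\step}[1]{\par\noindent\underline{\textit{#1}}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{One-sample log-rank tests with a selected and possibly misspecified reference curve: uniform asymptotic normality and optimal power}
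\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-arm trials with a time-to-event endpoint are often evaluated against a reference curve fitted to historical data. Danzer and Schmidt derived the variance correction that makes the one-sample log-rank statistic asymptotically standard normal if this curve is a maximum likelihood estimate in one regular, correctly specified family. In practice, the family is picked from several candidates, all of which may be wrong. Either circumstance can invalidate their test. We give a correction that covers both. The candidates may form an arbitrary set of curves, without any smoothness, identifiability or dimension condition, and any rule may be used to select among those that pass a check of fit. The resulting statistic is asymptotically standard normal, uniformly over the candidates and also for every fixed distribution outside them. Its local power against proportional hazards is never below that of the two-sample log-rank test. If one of several regular families is correct, it attains the largest local power available to a test that is told which one. It is then either asymptotically equal to the statistic of Danzer and Schmidt or strictly more powerful.
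\end{abstract}

\section{Introduction}\label{sec:intro}
When a randomised trial is not feasible, survival under a new treatment is commonly compared with a reference curve by the one-sample log-rank test \cite{Breslow}. The curve is usually estimated from a historical cohort, and treating it as known inflates the type I error rate. A correction for the Nelson--Aalen estimator was given in \cite{Danzer22}. Danzer and Schmidt \cite{DS} treated maximum likelihood estimation. Their main theorem gives a normal limit with an additional variance component. It concerns a single regular parametric family that is fixed in advance and contains the true distribution.

In applications, several families are fitted and one is chosen by the Akaike information criterion (AIC) or by eye. This is also how the reference curve in the case study of \cite{DS} was obtained. Selection and misspecification are both named there as matters that the theorem does not cover. Later work on one-sample log-rank procedures deals with empirical calibration \cite{Bi} and covariate-adaptive enrolment \cite{Xin}, and the selection problem is noted for another parametric survival analysis in \cite{Qian}. It is well known that inference which ignores selection fails to be uniformly valid \cite{HC,LP}. General remedies enlarge the critical value \cite{Berk} or condition on the outcome of a specified rule such as the AIC \cite{CC}. The behaviour of misspecified parametric hazard estimates is described in \cite{Hjort92}.

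In this manuscript, we obtain a standard normal limit without any of the assumptions of \cite{DS} on the model. The statistic has to be modified for this, since the original one can have a type I error rate above $0.8$ after AIC selection and close to $1$ under misspecification. In the setting of \cite{DS}, the modification loses no local power against proportional hazards, and it can gain a substantial amount.

Several ingredients are taken from earlier work. Interval-wise differences between the Nelson--Aalen estimator and a fitted curve were used to assess fit in \cite{Hjort90}. Choosing weights by their variance and their worst-case bias over a class is the principle of minimax linear estimation \cite{Donoho,AK,HW}. The restriction to nuisance parameters that are compatible with the data follows \cite{BB}, and the power bounds use the standard theory of efficient scores \cite{CHS}. Our contribution is a bias constraint that loosens quadratically with the lack of fit. It keeps the weights asymptotically deterministic for every candidate set, without sample splitting, and it is still loose enough to give efficient weights for smooth families.

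Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:par} recalls the result of \cite{DS}. The new test and its properties are presented in Section~\ref{sec:test}. Section~\ref{sec:example} works out an example in closed form, and Section~\ref{sec:disc} discusses the findings. Formal statements and proofs are given in the Supplementary Material.

\section{Notation}\label{sec:notation}
We largely follow \cite{DS}. The historical group $A$ and the experimental group $B$ contain $n_A$ and $n_B$ patients, with $n\coloneqq n_A+n_B\ge3$ and $\pi\coloneqq n_B/n_A$. Patients are independent, and identically distributed within each group. In group $x$, the event time $T_x$ is censored by an independent variable $C_x\le\tmax$. We observe $X_x\coloneqq T_x\wedge C_x$ and $\delta_x\coloneqq\mathbf 1(T_x\le C_x)$. The two censoring distributions are unknown and may differ. Let $N_x(s)$ be the number of observed events up to time $s$ and $Y_x(s)$ the number of patients with $X_x\ge s$. We put $N\coloneqq N_A+N_B$ and $Y\coloneqq Y_A+Y_B$. Integrals extend over $(0,\tmax]$ unless indicated otherwise, $0/0\coloneqq0$, and $|\cdot|$ is the Euclidean norm.

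The null hypothesis is
\[
H_0\colon\ \Lambda_{T_A}=\Lambda_{T_B}\eqqcolon\Lambda_0\quad\text{on }[0,\tmax],
\]
where the cumulative hazard function $\Lambda_0$ is absolutely continuous and $\Lambda_0(\tmax)<\infty$. Under $H_0$, we define
\[
y_x\coloneqq\frac{\EE[Y_x]}{n},\qquad y\coloneqq y_A+y_B,\qquad p\coloneqq\frac{y_B}{y},\qquad V_0\coloneqq\int p(1-p)\,y\,d\Lambda_0 .
\]
Thus $V_0$ is the asymptotic variance of the two-sample log-rank statistic. We always assume $V_0>0$, which means that events can occur while both groups are under observation.

Negative values of a test statistic $Z$ favour the experimental treatment. The one-sided test rejects if $Z\le-z_\alpha$, where $z_\alpha\coloneqq\Phi^{-1}(1-\alpha)$. Power is evaluated under the local alternatives
\begin{equation}\label{eq:alt}
\Lambda_{T_A}=\Lambda_0,\qquad\Lambda_{T_B}=e^{-\gamma/\sqrt n}\Lambda_0,\qquad\gamma>0 .
\end{equation}
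A test has \emph{efficacy} $\cE$ if its power tends to $\Phi(\gamma\sqrt{\cE}-z_\alpha)$. The efficacy of the two-sample log-rank test is $V_0$.

\section{Parametric estimation and model selection}\label{sec:par}
Suppose first that $\Lambda_0=\Lambda(\bth_A,\cdot)$ lies in a given regular family, and let $\hat\bth_A$ be the maximum likelihood estimator from group $A$. Theorem~1 of \cite{DS} states that
\[
M_{\mathrm{OSLR}}\coloneqq n_B^{-1/2}\Big(N_B(\tmax)-\int Y_B\,d\Lambda(\hat\bth_A,\cdot)\Big)\tod\mathcal N(0,V_1+V_2)
\]
under $H_0$. Here $V_1\coloneqq\PP[\delta_B=1]$ and $V_2\coloneqq\pi\,b^T\mathcal I_A^{-1}b$, where $b\coloneqq\EE[\nabla_{\bth}\Lambda(\bth_A,X_B)]$ and $\mathcal I_x$ is the Fisher information of one patient in group $x$. Division by a consistent estimate of $(V_1+V_2)^{1/2}$ gives their statistic $\Zc$. An earlier analysis time is covered by censoring all observations at that time.

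We replace the family by a non-empty set $\cL$ of cumulative hazard functions, the \emph{candidates}, which must not depend on the data. It may be the union of all families that the analyst is prepared to fit. It may also contain mixture and cure models, splines with free knots or non-parametric classes. Our results on the type I error rate impose no condition on $\cL$.

Regularity is needed only to identify the exact efficacy. Let $\mathbb D$ be the set of times $t=i2^{-l}\tmax$, $i,l\in\mathbb N$, with $y(t)>0$. For a finite set $F\subset\mathbb D$, write $|\Lambda-\Lambda_0|_F\coloneqq\max_{t\in F}|\Lambda(t)-\Lambda_0(t)|$. We will use the following conditions.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The set $\cL$ contains parametric families $\Lambda_m(\bth,\cdot)$, $m=1,\dots,m_0$, with open parameter sets and positive hazard functions, such that $\Lambda_0=\Lambda_m(\bth_m,\cdot)$. For each $s$, the map $\bth\mapsto\Lambda_m(\bth,s)$ is twice continuously differentiable near $\bth_m$. The map $\bth\mapsto(d\Lambda_m(\bth,\cdot)/d\Lambda_0)^{1/2}$ is differentiable at $\bth_m$ in $L^2(\Lambda_0)$, with derivative $\psi_m/2$.
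\item\label{B2} There are a finite set $F_0\subset\mathbb D$ and constants $\varepsilon_0,C>0$ such that every $\Lambda\in\cL$ with $|\Lambda-\Lambda_0|_{F_0}\le\varepsilon_0$ equals $\Lambda_m(\bth,\cdot)$ for some $m\le m_0$ and some $\bth$ with $|\bth-\bth_m|\le C|\Lambda-\Lambda_0|_{F_0}$.
\end{enumerate}
So $m_0$ is the number of correct families, and $\psi_m$ is the gradient of the log hazard in family $m$. The test is not told which families are correct. We denote by $\cT$ the linear span of all components of $\psi_1,\dots,\psi_{m_0}$.

Both conditions hold at every member of a list made up of exponential, Weibull, log-logistic and log-normal families. Condition \ref{B1} is the usual smoothness of these models. For \ref{B2}, note that in each family the parameter is a smooth function of the values of $\Lambda$ at one or two times in $\mathbb D$. If a family does not contain $\Lambda_0$, the member that matches $\Lambda_0$ at these times differs from it at a further time in $\mathbb D$, because both curves are analytic. Adding that time to $F_0$ excludes the family for small $\varepsilon_0$.

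\section{Testing procedures}\label{sec:test}
Let $J$ be the largest power of two not exceeding $\log n$, and put $r\coloneqq n^{1/10}$. We divide the time axis into the intervals $I_j\coloneqq(t_{j-1},t_j]$ with $t_j\coloneqq j\tmax/J$, and write $\Lambda(I_j)$ for the increment of $\Lambda$ over $I_j$. Let $\LNA(t)\coloneqq\int_0^tdN/Y$ be the pooled Nelson--Aalen estimator. The fit of a curve $\Lambda$ is measured by the residual vector $R(\Lambda)\in\mathbb R^J$ with entries
\[
R_j(\Lambda)\coloneqq\sqrt n\,\hat u_j\big(\LNA(I_j)-\min\{\Lambda(I_j),J\}\big),\qquad\hat u_j\coloneqq\frac{Y(t_j)}{n}+n^{-2/3}.
\]
The truncation at $J$ and the term $n^{-2/3}$ are safeguards for nearly empty risk sets. A candidate is called \emph{admissible} if $|R(\Lambda)|<r$. The reference curve $\Lref$ may be any admissible candidate, chosen by any rule, even with knowledge of the data of group $B$. This requirement is mild. Under $H_0$, every estimate in $\cL$ with uniform error $O_\PP(n^{-1/2})$ is admissible with probability tending to one, by Lemma~\ref{lem:approx}.

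For a weight vector $k\in\mathbb R^J$, consider
\[
U(k)\coloneqq n^{-1/2}\Big(N_B(\tmax)-\int Y_B\,d\LNA\Big)+k^TR(\Lref).
\]
This is a difference between observed and expected events, in which $k$ determines how far the expectation relies on the reference curve. For $k=0$, it is the numerator of the two-sample log-rank statistic. If $nk_j\hat u_j$ is close to $Y_B$ on $I_j$, the terms in $\LNA$ nearly cancel and we recover the one-sample log-rank numerator with reference $\Lref$.

We allow only weights for which it hardly matters which of the well-fitting candidates is used:
\begin{equation}\label{eq:K}
\hat\cK\coloneqq\Big\{k:\ \big|k^T\big(R(\Lambda)-R(\Lambda')\big)\big|\le n^{-1/4}\Big(1+\frac{|R(\Lambda)|+|R(\Lambda')|}{r}\Big)^2\ \text{ for all }\Lambda,\Lambda'\in\cL\Big\}.
\end{equation}
Whatever the shape of $\cL$, this set is closed and convex and contains $0$. The variance of the $j$-th residual at the true curve and its sensitivity to a treatment effect are estimated by
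\[
\hat v_j\coloneqq\frac1n\int_{I_j}\frac{Y(t_j)^2}{Y^2}\,dN\qquad\text{and}\qquad\hat d_j\coloneqq\frac1n\int_{I_j}\frac{Y(t_j)}{Y}\,dN_B .
\]
Let $\tilde k$ be the unique minimiser over $\hat\cK$ of
\begin{equation}\label{eq:Q}
\hat Q(k)\coloneqq\sum_{j=1}^J\big((\hat v_j+J^{-2})k_j^2-2\hat d_jk_j\big).
\end{equation}
We set $\hat k\coloneqq\tilde k$ if an admissible candidate exists. Otherwise $\hat k\coloneqq0$, and no reference curve is needed. The test statistic is
\[
\Zs\coloneqq\frac{U(\hat k)}{\sqrt{\hat V_0+\sum_j\hat v_j\hat k_j^2}},\qquad\hat V_0\coloneqq\frac1n\int\frac{Y_AY_B}{Y^2}\,dN,
\]
with $\Zs\coloneqq0$ if the denominator vanishes.

Our main result, Theorem~\ref{thm:main}, states that under $H_0$ and for every $L<\infty$
\begin{equation}\label{eq:uniform}
\lim_{n\to\infty}\ \sup\ \sup_{z\in\mathbb R}\big|\PP[\Zs\le z]-\Phi(z)\big|=0 .
\end{equation}
The first supremum extends over all sets $\cL$, all $\Lambda_0\in\cL$, all censoring distributions, all group sizes with sum $n$ and all selection rules, subject only to $\Lambda_0(\tmax)\le L$ and $V_0\ge1/L$. In particular, the number and the dimensions of the candidate families may grow with $n$ at any rate. The theorem also shows that
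\[
\Zs\tod\mathcal N(0,1)\qquad\text{for every fixed $\Lambda_0$, whether or not it belongs to $\cL$.}
\]
One- and two-sided $p$-values are therefore given by $\Phi(\Zs)$ and $2(1-\Phi(|\Zs|))$.

Theorem~\ref{thm:power} deals with power. For every $\cL$, the test is asymptotically at least as powerful under \eqref{eq:alt} as the two-sample log-rank test. Under \ref{B1} and \ref{B2}, its efficacy is
\begin{equation}\label{eq:eff}
\cE_{\mathrm{sel}}=V_0+\min_{h\in\cT}\int(p-h)^2\,y\,d\Lambda_0 .
\end{equation}
Incorrect families do not enter this expression, so including them costs nothing asymptotically. If only one family is correct, no test that is valid in that family has a larger local power. In that case Corollary~\ref{cor:compare} gives
\begin{equation}\label{eq:compare}
\cE_{\mathrm{sel}}=\frac{n_B}{n}\Big(V_1-\pi\,b^T(\mathcal I_A+\pi\mathcal I_B)^{-1}b\Big)\ \ge\ \frac{n_B}{n}\cdot\frac{V_1^2}{V_1+V_2}=\cE_{\mathrm{corr}},
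\end{equation}
where $\cE_{\mathrm{corr}}$ is the efficacy of $\Zc$ in the correct family. If several non-nested families are correct, \eqref{eq:eff} gives the steepest power function at $\gamma=0$ among all tests whose type I error rate tends to $\alpha$ locally uniformly on $\cL$.

Finally, Lemma~\ref{lem:stable} shows that $|U(\hat k)-U(0)|\le Jr$ and that the denominator of $\Zs$ is at most $\sqrt5$ for all data. The test is thus consistent against every fixed alternative under which the two-sample numerator $U(0)$ grows like $\sqrt n$.

\section{Application example}\label{sec:example}
We consider a design in which all patients of group $x$ are followed up for a fixed time $\tau_x$, and put $\kappa\coloneqq\tau_B/\tau_A$. The candidates are the exponential and the Weibull family, and $\alpha=0.025$. All numbers below are evaluations of asymptotic formulas.

\subsection{Type I error rate}
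Suppose that the family is selected by the AIC in group $A$, and that $\Zc$ is then computed as if this family had been prespecified. By Proposition~\ref{prop:aic}, for each $\mu\in\mathbb R$ there is a sequence of Weibull distributions satisfying $H_0$ along which the rejection probability is asymptotically at least
\begin{equation}\label{eq:aic}
\big(\Phi(\sqrt2-\mu)-\Phi(-\sqrt2-\mu)\big)\cdot\Phi(-z_\alpha-\vartheta\mu).
\end{equation}
The constant $\vartheta$ depends on the design. For $\pi=1$ and an event rate tending to zero, it converges to $\sqrt{\kappa/(1+\kappa)}\,\log\kappa$. Table~\ref{tab} shows the bound for $|\mu|=\sqrt2$ and $\vartheta\mu<0$. If $\kappa\to\infty$ and $\mu=-\vartheta^{-1/2}$, the bound tends to $2\Phi(\sqrt2)-1\approx0.84$. This happens although one of the candidate families is correct.

Misspecification has a stronger effect. Let an exponential reference be fitted when the true hazard is strictly increasing, and let $\kappa<1$. The rate $\bar\lambda_x\coloneqq\PP[\delta_x=1]/\EE[X_x]$ is the survival-weighted mean of the hazard over $(0,\tau_x]$, so $\bar\lambda_B<\bar\lambda_A$. By the law of large numbers, $n_B^{-1/2}M_{\mathrm{OSLR}}\to(\bar\lambda_B-\bar\lambda_A)\EE[X_B]<0$. The type I error rate therefore tends to one for every stochastically bounded variance estimate, including a sandwich estimate. In both situations, the type I error rate of $\Zs$ tends to $\alpha$.

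\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & $\kappa=1/3$ & $\kappa=1$ & $\kappa=3$\\\hline
Type I error rate of $\Zc$ after AIC selection & $\ge0.058$ & $0.025$ & $\ge0.13$\\
Type I error rate of $\Zs$ & $0.025$ & $0.025$ & $0.025$\\\hline
$\cE_{\mathrm{corr}}/V_0$ (Weibull family prespecified) & $1.15$ & $1$ & $0.79$\\
$\cE_{\mathrm{sel}}/V_0$ & $1.22$ & $1$ & $1.22$
\end{tabular}
\caption{Asymptotic error rates and relative efficacies for $\pi=1$ in the limit of a small event rate. For $\kappa=1$, all statistics are asymptotically equivalent by Corollary~\ref{cor:compare}.}
\label{tab}
\end{table}

\subsection{Power}
As these two families are nested, one could avoid selection by always using $\Zc$ with the Weibull family. For an exponential $\Lambda_0$, the space $\cT$ is spanned by $1$ and $\log s$. As the event rate tends to zero, the observed event times in group $x$ become uniform on $(0,\tau_x)$, so their logarithms have mean $\log\tau_x-1$ and variance $1$. For $\pi=1$, formula \eqref{eq:compare} then gives
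\[
V_0:\cE_{\mathrm{corr}}:\cE_{\mathrm{sel}}\ =\ \frac{\min(1,\kappa)}{2}\ :\ \frac{\kappa}{1+\kappa+\kappa\log^2\kappa}\ :\ \frac{\kappa}{1+\kappa+\frac{\kappa}{1+\kappa}\log^2\kappa}.
\]
For $\kappa=3$, the two-sample log-rank test asymptotically needs $22\%$ more patients than $\Zs$ to reach the same power, and $\Zc$ needs $55\%$ more.

\section{Discussion}\label{sec:disc}
A one-sample log-rank statistic with an estimated reference curve can be given a standard normal limit without a regular, prespecified or correct model. The results also explain why the simulations in \cite{DS} found no systematic gain over the two-sample log-rank test. They used equal censoring distributions and families that are closed under proportional hazards. Then $p$ is constant and belongs to $\cT$, so the second term in \eqref{eq:eff} vanishes. For such families, a gain requires that the follow-up differs between the cohorts, as it often does with historical controls.

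The convergence is not uniform over distributions that miss $\cL$ narrowly. In the weighted distance of Theorem~\ref{thm:main}, the exceptional range extends from about $n^{-1/2}$ to $n^{-2/5}$. Some such range is unavoidable: by Theorem~\ref{thm:power}\ref{P4}, every test that is more powerful than the two-sample log-rank test exceeds its level at null distributions within $O(n^{-1/2})$ of $\Lambda_0$. Deviations that are of particular concern can be added to $\cL$.

All our statements are asymptotic. The tuning sequences were chosen to keep the proofs simple, and we have not studied small samples, for which they would have to be calibrated. The test requires individual or reconstructed data from the historical cohort. Where non-nested families intersect, we have not determined the best power among tests that are allowed to be conservative. As with any historical comparison, the cohorts must be clinically comparable.

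\begin{thebibliography}{99}
\bibitem{ABGK} P.~K. Andersen, \O.~Borgan, R.~D. Gill and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
\bibitem{AK} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.
\bibitem{BB} R.~L. Berger and D.~D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89:1012--1016, 1994.
\bibitem{Berk} R.~Berk, L.~Brown, A.~Buja, K.~Zhang and L.~Zhao. Valid post-selection inference. \emph{Ann. Statist.}, 41:802--837, 2013.
\bibitem{Bi} D.~Bi et al. RECaST-Surv: A calibrated borrowing method for survival endpoints in unequal randomized trials. arXiv:2609.19109, 2026.
\bibitem{Breslow} N.~E. Breslow. Analysis of survival data under the proportional hazards model. \emph{Int. Statist. Rev.}, 43:45--57, 1975.
\bibitem{CC} A.~Charkhi and G.~Claeskens. Asymptotic post-selection inference for the Akaike information criterion. \emph{Biometrika}, 105:645--664, 2018.
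\bibitem{CHS} S.~Choi, W.~J. Hall and A.~Schick. Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.}, 24:841--861, 1996.
\bibitem{Danzer22} M.~F. Danzer, J.~Feld, A.~Faldum and R.~Schmidt. One-sample log-rank tests with consideration of reference curve sampling variability. arXiv:2109.02315, 2021.
\bibitem{DS} M.~F. Danzer and R.~Schmidt. Correcting for sampling variability in maximum likelihood-based one-sample log-rank tests. arXiv:2512.02878, 2025.
\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.
\bibitem{HW} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227, 2021.
\bibitem{Hjort90} N.~L. Hjort. Goodness of fit tests in models for life history data based on cumulative hazard rates. \emph{Ann. Statist.}, 18:1221--1258, 1990.
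\bibitem{Hjort92} N.~L. Hjort. On inference in parametric survival data models. \emph{Int. Statist. Rev.}, 60:355--387, 1992.
\bibitem{HC} N.~L. Hjort and G.~Claeskens. Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.}, 98:879--899, 2003.
\bibitem{LP} H.~Leeb and B.~M. P\"otscher. Model selection and inference: facts and fiction. \emph{Econometric Theory}, 21:21--59, 2005.
\bibitem{Qian} Z.~Qian, L.~Tian and H.~Uno. Parametric inference for the average hazard approach in time-to-event analysis with sparse risk sets. arXiv:2610.41935, 2026.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Xin} J.~Xin, H.~Fang, Z.~Huang, S.~Yoshida and W.~Ma. Covariate-adaptive enrollment for single-arm trials with external controls. arXiv:2611.39438, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

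\section{Derivation of the asymptotic distribution}
Under $H_0$, the processes $M_x\coloneqq N_x-\int_0^\cdot Y_x\,d\Lambda_0$ are orthogonal martingales with predictable variation $\int_0^\cdot Y_x\,d\Lambda_0$ (see Chapter~II of \cite{ABGK}). Let $M\coloneqq M_A+M_B$. For pairs of functions $f=(f_A,f_B)$, define
\[
W_n(f)\coloneqq n^{-1/2}\sum_{x}\int f_x\,dM_x,\qquad\langle f,f'\rangle\coloneqq\sum_x\int f_xf'_x\,y_x\,d\Lambda_0=\EE[W_n(f)W_n(f')],
\]
and $\|f\|^2\coloneqq\langle f,f\rangle$. A single function $h$ is identified with the pair $(h,h)$, and $\oB\coloneqq(0,1)$. Since $y_B=py$, we have
\begin{equation}\label{eq:orth}
\langle\oB-p,h\rangle=0\ \text{ for every single function }h,\qquad\|\oB-p\|^2=V_0,\qquad\|1\|^2=\frac{\EE[N(\tmax)]}{n}\le1 .
\end{equation}
The deterministic counterparts of the quantities in Section~\ref{sec:test} are
\begin{gather*}
\chi_j\coloneqq\frac{y(t_j)}{y}\mathbf 1_{I_j},\qquad u_j\coloneqq y(t_j)+n^{-2/3},\qquad v_j\coloneqq\|\chi_j\|^2,\qquad d_j\coloneqq\langle\chi_j,p\rangle,\\
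R^\circ_j(\Lambda)\coloneqq\sqrt n\,u_j\big(\Lambda_0(I_j)-\min\{\Lambda(I_j),J\}\big).
\end{gather*}
Note that $0\le\chi_j\le1$. Define $\cK^\circ$ and $Q^\circ$ by \eqref{eq:K} and \eqref{eq:Q} with $R^\circ,v_j,d_j$ in place of $R,\hat v_j,\hat d_j$, and let $k^\circ$ minimise $Q^\circ$ over $\cK^\circ$. The candidates enter only through the vectors of their truncated increments. These can be replaced by a countable dense subset, so $\hat k$ is measurable for every $\cL$.

In Lemmas~\ref{lem:approx} and \ref{lem:stable}, $H_0$ holds and $n\to\infty$. The set $\cL$, the curve $\Lambda_0$, the censoring distributions and the allocation may change with $n$ in any way, provided that $\Lambda_0(\tmax)\le L$ for a fixed $L$. We take $n$ so large that $J\ge L+1$.

\begin{lemma}\label{lem:approx}
Each of the quantities
\begin{gather*}
\max_j|\hat u_j/u_j-1|,\qquad\max_j|R_j(\Lambda_0)-W_n(\chi_j)|,\qquad|U(0)-W_n(\oB-p)|,\\
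\max_j|\hat v_j-v_j|,\qquad\max_j|\hat d_j-d_j|,\qquad|\hat V_0-V_0|
\end{gather*}
is $O_\PP(n^{-1/7})$. Moreover, $|R(\Lambda_0)|=O_\PP(1)$.
\end{lemma}

\begin{proof}
As $J\le\log n$, a bound of order $n^{-1/6}$ on the expectation of each term suffices for a maximum over $j$.
\step{Risk sets:} We have $\EE[(\hat u_j/u_j-1)^2]\le y(t_j)/(nu_j^2)\le n^{-1/3}$.
\step{Residuals:} On $I_j$, we have $nu_j-\chi_jY=n^{1/3}+\chi_j(ny-Y)$. Hence
\begin{align*}
&\sqrt n\,u_j\big(\LNA(I_j)-\Lambda_0(I_j)\big)-W_n(\chi_j)\\
&\qquad=n^{-1/2}\int_{I_j}\mathbf 1(Y>0)\frac{n^{1/3}+\chi_j(ny-Y)}{Y}\,dM-\sqrt n\,u_j\int_{I_j}\mathbf 1(Y=0)\,d\Lambda_0 .
\end{align*}
At a fixed time, $Y$ is a sum of independent Bernoulli variables with $\EE[Y]=ny$. Distinguishing $Y\ge ny/2$ from $Y<ny/2$ and using Chernoff's inequality, we get
\[
\EE\big[\mathbf 1(Y>0)(Y-ny)^2/Y\big]\le2+(ny)^2e^{-ny/8}\le C
\]
for an absolute constant $C$. The martingale integral thus has second moment at most $2L(n^{-1/3}+C/n)$. On $I_j$, we also have $\PP[Y=0]\le e^{-ny(t_j)}$, so the last term has expectation at most $L(n^{-1/2}+n^{-1/6})$. By \eqref{eq:orth}, $\sum_j\EE[W_n(\chi_j)^2]\le1$. Multiplication by $\hat u_j/u_j$ now gives both assertions on $R(\Lambda_0)$.
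\step{Log-rank numerator:} With $\hat p\coloneqq Y_B/Y$, we have $U(0)-W_n(\oB-p)=n^{-1/2}\int(p-\hat p)\,dM$. Further, $(p-\hat p)^2Y\le|Y_B-pY|$, and $Y_B-pY$ has mean zero and variance at most $n$. The second moment of the difference is therefore at most $Ln^{-1/2}$.
\step{Variance terms:} If $0\le a\le c$ and $c,c'>0$, then $|a/c-a'/c'|\le(|a-a'|+|c-c'|)/c'$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_s|Y_x(s)/n-y_x(s)|=O_\PP(n^{-1/2})$. Replacing each $Y_x$ by $ny_x$ in the integrands of $\hat v_j$, $\hat d_j$ and $\hat V_0$ thus changes them by at most $O_\PP(n^{-1/2})\cdot n^{-1}\int dN/y$. The last factor has expectation at most $L$. After the replacement, each quantity is an average of $n$ independent variables in $[0,1]$, and its expectation is $v_j$, $d_j$ or $V_0$, respectively. Its variance is at most $1/n$.
\end{proof}

\begin{lemma}\label{lem:stable}
For all data, $|\tilde k|\le J$ and $\sum_j\hat v_j\tilde k_j^2\le4$. Likewise, $|k^\circ|\le J$ and $\sum_jv_j(k_j^\circ)^2\le4$. Moreover,
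\[
|\tilde k-k^\circ|=O_\PP(J^2n^{-1/20}).
\]
\end{lemma}

\begin{proof}
\step{Bounds:} Put $\sigma^2\coloneqq\sum_j\hat v_j\tilde k_j^2$. The Cauchy--Schwarz inequality for the measure $dN_B/n$ gives $|\sum_j\hat d_j\tilde k_j|\le\sigma$. As $0\in\hat\cK$, it follows that
\[
0\ge\hat Q(\tilde k)\ge\sigma^2-2\sigma+J^{-2}|\tilde k|^2 .
\]
Hence $\sigma\le2$ and $|\tilde k|\le J$. The same argument applies to $k^\circ$.
\step{Comparison of the constraints:} Let $D\coloneqq\operatorname{diag}(\hat u_j/u_j)$. For every curve $\Lambda$,
\begin{equation}\label{eq:affine}
R(\Lambda)=R(\Lambda_0)+DR^\circ(\Lambda).
\end{equation}
By Lemma~\ref{lem:approx}, $\eta\coloneqq\max_j|\hat u_j/u_j-1|+2|R(\Lambda_0)|/r=O_\PP(n^{-1/10})$. We work on the event $\eta\le1/2$. For $\Lambda,\Lambda'\in\cL$, let $w\coloneqq1+(|R(\Lambda)|+|R(\Lambda')|)/r$, and define $w^\circ$ in the same way from $R^\circ$. Then \eqref{eq:affine} gives
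\[
|w-w^\circ|\le\eta w^\circ\qquad\text{and}\qquad k^T\big(R(\Lambda)-R(\Lambda')\big)=(Dk)^T\big(R^\circ(\Lambda)-R^\circ(\Lambda')\big)
\]
for all $k$, simultaneously for all pairs of candidates. Consequently,
\[
k'\coloneqq(1+\eta)^{-2}D\tilde k\in\cK^\circ\qquad\text{and}\qquad k''\coloneqq(1-\eta)^2D^{-1}k^\circ\in\hat\cK .
\]
Both vectors have norm at most $J$, and $|k'-\tilde k|+|k''-k^\circ|=O(J\eta)$.
\step{Comparison of the minimisers:} On the ball of radius $J$, the function $Q^\circ$ has Lipschitz constant at most $4J+2$, and $\sup|\hat Q-Q^\circ|=O_\PP(J^2n^{-1/7})$ by Lemma~\ref{lem:approx}. From $\hat Q(\tilde k)\le\hat Q(k'')$ we therefore obtain
\[
Q^\circ(k')-Q^\circ(k^\circ)=O_\PP(J^2n^{-1/10}).
\]
Since $k^\circ$ minimises $Q^\circ$ over the convex set $\cK^\circ$, the left-hand side is at least $J^{-2}|k'-k^\circ|^2$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:grid}
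Let $\Lambda_0$ and the censoring distributions be fixed, and let $n_B/n_A$ converge to a limit in $(0,\infty)$. For every finite $F\subset\mathbb D$, there is a $c>0$ such that, for all large $n$ and all cumulative hazard functions $\Lambda$,
\[
|R^\circ(\Lambda)|\ge c\sqrt{n/J}\,\min\{1,|\Lambda-\Lambda_0|_F\}.
\]
\end{lemma}

\begin{proof}
For large $n$, the set $F$ consists of grid points and $J\ge\Lambda_0(\tmax)+1$. Also, there is a $c>0$ with $u_j\ge c$ whenever $t_j\le\max F$. If $\Lambda(I_j)>J$ for such a $j$, then $|R^\circ_j(\Lambda)|\ge c\sqrt n$. Otherwise, summation of the increments gives $c\sqrt n\,|\Lambda-\Lambda_0|_F\le\sum_j|R_j^\circ(\Lambda)|\le\sqrt J\,|R^\circ(\Lambda)|$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $H_0$. Let $\cL$ be any non-empty set of cumulative hazard functions, and let $\Lref$ be selected from the admissible candidates by any rule.
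\begin{enumerate}[label=(\arabic*)]
\item\label{M1} The uniform convergence \eqref{eq:uniform} holds for every $L<\infty$. It remains true if the requirement $\Lambda_0\in\cL$ is relaxed to
\[
\rho\coloneqq\inf_{\Lambda\in\cL}|R^\circ(\Lambda)|\notin(J^{-2},2r).
\]
\item\label{M2} If $\cL$, $\Lambda_0$ and the censoring distributions are fixed and $n_B/n_A$ converges to a limit in $(0,\infty)$, then $\Zs\tod\mathcal N(0,1)$, whether or not $\Lambda_0\in\cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Lambda_0\in\cL$ and $J\ge L$, then $\rho=0$. So it suffices to prove the relaxed form of \ref{M1}. By P\'olya's theorem, it is enough to show $\Zs\tod\mathcal N(0,1)$ along an arbitrary sequence of configurations with $\Lambda_0(\tmax)\le L$, $V_0\ge1/L$ and $\rho\notin(J^{-2},2r)$. Passing to subsequences, we may treat the two ranges of $\rho$ separately. In each, we will find a deterministic function $h_n$ with $|h_n|\le J$ such that
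\begin{equation}\label{eq:linear}
\Zs=\frac{W_n(a_n)}{\|a_n\|}+o_\PP(1),\qquad a_n\coloneqq\oB-p+h_n .
\end{equation}
By \eqref{eq:orth}, $\|a_n\|^2=V_0+\|h_n\|^2\ge1/L$.
\step{The case $\rho\le J^{-2}$:} Choose a deterministic $\Lambda_*\in\cL$ with $|R^\circ(\Lambda_*)|\le2J^{-2}$. By \eqref{eq:affine} and Lemma~\ref{lem:approx}, $|R(\Lambda_*)|=O_\PP(1)$. With probability tending to one, $\Lambda_*$ is therefore admissible and $\hat k=\tilde k$. On this event, \eqref{eq:K} gives
\[
\big|\tilde k^T\big(R(\Lref)-R(\Lambda_*)\big)\big|\le9n^{-1/4}
\]
for every admissible $\Lref$. This is the only place where the selection rule enters. Moreover, $|\tilde k^T(R(\Lambda_*)-R(\Lambda_0))|\le J\,|DR^\circ(\Lambda_*)|=O_\PP(1/J)$. Lemmas~\ref{lem:approx} and \ref{lem:stable} now yield
\[
\hat k^TR(\Lref)=(k^\circ)^TR(\Lambda_0)+o_\PP(1)=W_n(h_n)+o_\PP(1),\qquad h_n\coloneqq\sum_jk_j^\circ\chi_j .
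\]
Hence $U(\hat k)=W_n(a_n)+o_\PP(1)$. The $\chi_j$ have disjoint supports, so $|h_n|\le J$ and $\|h_n\|^2=\sum_jv_j(k_j^\circ)^2$. Thus
\[
\Big|\sum_j\hat v_j\tilde k_j^2-\|h_n\|^2\Big|\le J^2\max_j|\hat v_j-v_j|+2J|\tilde k-k^\circ|=o_\PP(1).
\]
Together with $\hat V_0-V_0=o_\PP(1)$, this proves \eqref{eq:linear}.
\step{The case $\rho\ge2r$:} By \eqref{eq:affine}, $\inf_{\Lambda\in\cL}|R(\Lambda)|\ge2r(1-o_\PP(1))-O_\PP(1)$. With probability tending to one, no candidate is admissible and $\hat k=0$. Lemma~\ref{lem:approx} gives \eqref{eq:linear} with $h_n=0$.
\step{Normal limit:} The variable $W_n(a_n)$ is a sum of $n$ independent centred terms, each bounded by $n^{-1/2}(J+1)(L+1)\to0$. Its variance is $\|a_n\|^2\ge1/L$. The Lindeberg theorem completes the proof of \ref{M1}.
\step{Fixed distributions:} In \ref{M2}, $V_0\ge\int y_Ay_B\,d\Lambda_0$ is bounded away from zero. It remains to show that $\rho\notin(J^{-2},2r)$ for large $n$. If $\inf_{\Lambda\in\cL}|\Lambda-\Lambda_0|_F>0$ for some finite $F\subset\mathbb D$, then Lemma~\ref{lem:grid} gives $\rho\ge2r$ eventually. Otherwise, for each large $n$, all entries $R_j^\circ(\Lambda)$ with $y(t_j)>0$ can be made arbitrarily small by one choice of $\Lambda\in\cL$. The remaining entries are at most $n^{-1/6}J$ in absolute value. Hence $\rho\le n^{-1/6}J^{3/2}\le J^{-2}$ eventually.
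\end{proof}

\section{Derivation of the asymptotic power}
From now on, $\cL$, $\Lambda_0$, the censoring distributions and $\pi=n_B/n_A$ are fixed, so that $\langle\cdot,\cdot\rangle$ does not depend on $n$. A sequence of distributions has \emph{score} $f=(f_A,f_B)$ if
\[
f_{x,n}\coloneqq2\sqrt n\big((d\Lambda_{T_x}/d\Lambda_0)^{1/2}-1\big)\to f_x\quad\text{in }L^2(\Lambda_0),\qquad x\in\{A,B\}.
\]
The alternatives \eqref{eq:alt} have score $-\gamma\oB$. Under \ref{B1}, the null distributions
\begin{equation}\label{eq:localnull}
\Lambda_{T_A}=\Lambda_{T_B}=\Lambda_m(\bth_m+\beta/\sqrt n,\cdot)
\end{equation}
have score $\beta^T\psi_m$. The next lemma collects standard facts on local asymptotic normality.

\begin{lemma}\label{lem:lan}
For a sequence with score $f$, the log-likelihood ratio with respect to the null distribution $\Lambda_0$ is $W_n(f)-\|f\|^2/2+o_\PP(1)$. This has the following consequences.
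\begin{enumerate}[label=(\roman*)]
\item\label{L1} Let $Z=W_n(a_n)/\|a_n\|+o_\PP(1)$ under $\Lambda_0$, where $a_n$ is as in \eqref{eq:linear} or is a fixed pair with $0<\|a_n\|<\infty$. Then $Z-\langle a_n,f\rangle/\|a_n\|\tod\mathcal N(0,1)$ along the sequence.
\item\label{L2} If tests have asymptotic rejection probability at most $\alpha$ along a sequence with score $f'$, then it is at most $\Phi(\|f-f'\|-z_\alpha)$ along the sequence with score $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The log-likelihood ratio equals
\[
\sum_x\Big(\int2\log\Big(1+\frac{f_{x,n}}{2\sqrt n}\Big)dN_x-\int\Big(\frac{f_{x,n}}{\sqrt n}+\frac{f_{x,n}^2}{4n}\Big)Y_x\,d\Lambda_0\Big).
\]
By uniform square integrability, the maximum of $|f_{x,n}|$ over the event times is $o_\PP(\sqrt n)$. Both $n^{-1}\sum_x\int f_{x,n}^2\,dN_x$ and $n^{-1}\sum_x\int f_{x,n}^2Y_x\,d\Lambda_0$ converge in probability to $\|f\|^2$. A second-order expansion of the logarithm gives the first assertion, and contiguity follows from Le Cam's first lemma.

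For \ref{L1}, pass to a subsequence along which $\langle a_n,f\rangle/\|a_n\|$ converges. Then $(W_n(a_n)/\|a_n\|,W_n(f))$ is asymptotically normal by the Lindeberg theorem, and Le Cam's third lemma applies (see Chapter~6 of \cite{vdV}). By the same lemma, the log-likelihood ratio of the two sequences in \ref{L2} is asymptotically normal with variance $\|f-f'\|^2$ and mean $\mp\|f-f'\|^2/2$ under $f'$ and $f$, respectively. The Neyman--Pearson lemma gives the bound.
\end{proof}

Under \ref{B1}, let $h^*$ be the orthogonal projection of $p$ onto $\cT$, and put $f^*\coloneqq\oB-h^*$. By \eqref{eq:orth}, $h^*$ is also the projection of $\oB$ onto $\cT$, and $\|f^*\|^2=V_0+\|p-h^*\|^2$ is the number $\cE_{\mathrm{sel}}$ in \eqref{eq:eff}.

\begin{theorem}\label{thm:power}
Consider the alternatives \eqref{eq:alt}.
\begin{enumerate}[label=(\arabic*)]
\item\label{P1} For every $\cL$, we have $\liminf\PP[\Zs\le-z_\alpha]\ge\Phi(\gamma\sqrt{V_0}-z_\alpha)$.
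\item\label{P2} Under \ref{B1} and \ref{B2}, we have $\Zs=W_n(f^*)/\|f^*\|+o_\PP(1)$, also under $H_0$, and the power tends to $\Phi(\gamma\sqrt{\cE_{\mathrm{sel}}}-z_\alpha)$.
\item\label{P3} Assume \ref{B1}, and let $\phi_n$ be any tests. If the components of a single $\psi_m$ span $\cT$, and $\limsup\EE[\phi_n]\le\alpha$ under all sequences \eqref{eq:localnull} in that family, then the asymptotic power is at most $\Phi(\gamma\sqrt{\cE_{\mathrm{sel}}}-z_\alpha)$. In general, if $\EE[\phi_n]\to\alpha$ under all sequences \eqref{eq:localnull}, it is at most $\Phi(\gamma\sqrt{\cE_{\mathrm{sel}}}-z_\alpha)+O(\gamma^2)$ as $\gamma\to0$.
\item\label{P4} If $\limsup\EE[\phi_n]\le\alpha$ under the null distributions with $d\Lambda_{T_A}=d\Lambda_{T_B}=e^{-\gamma p/\sqrt n}d\Lambda_0$, then the asymptotic power of $\phi_n$ is at most $\Phi(\gamma\sqrt{V_0}-z_\alpha)$.
\end{enumerate}
\end{theorem}

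\begin{proof}
\step{A lower bound for the drift:} The proof of Theorem~\ref{thm:main}\ref{M2} shows that \eqref{eq:linear} holds under $\Lambda_0$. By Lemma~\ref{lem:lan}\ref{L1}, the power is $\Phi(\gamma e_n-z_\alpha)+o(1)$, where
\[
e_n\coloneqq\frac{\langle a_n,\oB\rangle}{\|a_n\|}=\frac{V_0+\langle h_n,p\rangle}{\|a_n\|}.
\]
Put $G_n\coloneqq2\langle h_n,p\rangle-\|h_n\|^2$. Either $h_n=0$, or $G_n\ge-Q^\circ(k^\circ)\ge0$, and the latter holds if $\Lambda_0\in\cL$. In both cases $\langle h_n,p\rangle\ge0$, so $e_n>0$, and
\begin{equation}\label{eq:drift}
e_n^2\ge2\langle a_n,\oB\rangle-\|a_n\|^2=V_0+G_n\ge V_0 .
\end{equation}
This proves \ref{P1}.
\step{Feasible weights:} Assume \ref{B1} and \ref{B2}. Let $F\subset\mathbb D$ be finite with $F\supset F_0$. Let $g$ be a left-continuous step function that jumps only in $F$, vanishes after $\max F$ and satisfies $\int g\psi_m\,d\Lambda_0=0$ for all $m\le m_0$. For large $n$, it has a constant value $g_j$ on each $I_j$, and the numbers $k_j\coloneqq g_j/u_j$ are bounded uniformly in $j$ and $n$. We claim that
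\begin{equation}\label{eq:quad}
|k^TR^\circ(\Lambda)|\le CJn^{-1/2}|R^\circ(\Lambda)|^2\qquad\text{for all }\Lambda\in\cL,
\end{equation}
where $C$ denotes constants that do not depend on $n$ or $\Lambda$.

The map $\bth\mapsto\int g\,d\Lambda_m(\bth,\cdot)$ is a finite linear combination of the functions $\Lambda_m(\bth,t)$, $t\in F$. By \ref{B1}, it is twice continuously differentiable near $\bth_m$, with gradient $\int g\psi_m\,d\Lambda_0=0$ at $\bth_m$. By Taylor's theorem and \ref{B2}, there is an $\varepsilon\in(0,1)$ such that
\[
\Big|\int g\,d(\Lambda-\Lambda_0)\Big|\le C|\Lambda-\Lambda_0|_F^2\qquad\text{for all $\Lambda\in\cL$ with }|\Lambda-\Lambda_0|_F\le\varepsilon .
\]
For these $\Lambda$, no increment before $\max F$ is truncated, so $k^TR^\circ(\Lambda)=-\sqrt n\int g\,d(\Lambda-\Lambda_0)$. Hence \eqref{eq:quad} follows from Lemma~\ref{lem:grid}. For all other $\Lambda$, that lemma gives $|R^\circ(\Lambda)|\ge c\varepsilon\sqrt{n/J}$, and \eqref{eq:quad} follows from $|k|\le C\sqrt J$.

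The tolerance in the definition of $\cK^\circ$ is at least $n^{-9/20}(|R^\circ(\Lambda)|^2+|R^\circ(\Lambda')|^2)$. By \eqref{eq:quad}, $k\in\cK^\circ$ for large $n$. Moreover, $\sum_jk_j\chi_j\to g/y$ uniformly, and $J^{-2}|k|^2=O(1/J)$. Therefore
\begin{equation}\label{eq:limsup}
\limsup Q^\circ(k^\circ)\le\|g/y\|^2-2\langle g/y,p\rangle .
\end{equation}
\step{Identification of the limit:} Without the orthogonality condition, and with $F$ varying, the functions $g/y$ form a dense subspace of $L^2(y\,d\Lambda_0)$. Indeed, the intervals $(0,t]$, $t\in\mathbb D$, exhaust the measure, $y$ is bounded below on each of them, and dyadic step functions are dense there. The orthogonality condition says that $g/y\perp\cT$. A dense subspace intersects a closed subspace of finite codimension in a dense subset of the latter. We may thus let $g/y$ tend to $p-h^*$ in \eqref{eq:limsup}. With \eqref{eq:drift}, this gives
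\[
\liminf e_n^2\ge V_0+\|p-h^*\|^2=\|f^*\|^2 .
\]
The distributions \eqref{eq:localnull} belong to $\cL$ and satisfy the bounds in Theorem~\ref{thm:main}\ref{M1} for some $L$ and large $n$. So $\Zs\tod\mathcal N(0,1)$ along them. Comparison with Lemma~\ref{lem:lan}\ref{L1} shows that $\langle a_n,\beta^T\psi_m\rangle/\|a_n\|\to0$ for all $m$ and $\beta$. By linearity, $\langle a_n,h^*\rangle/\|a_n\|\to0$. The unit vectors $a_n/\|a_n\|$ thus satisfy
\[
\liminf\big\langle a_n/\|a_n\|,f^*\big\rangle=\liminf e_n\ge\|f^*\|,
\]
so they converge to $f^*/\|f^*\|$. Together with \eqref{eq:linear} and contiguity, this proves \ref{P2}.
\step{Upper bounds:} For the first part of \ref{P3}, choose $\beta$ with $\beta^T\psi_m=-\gamma h^*$, and apply Lemma~\ref{lem:lan}\ref{L2} with $f=-\gamma\oB$ and $f'=-\gamma h^*$. For \ref{P4}, take $f'=-\gamma p$ and use \eqref{eq:orth}.

For the second part of \ref{P3}, take a subsequence along which the power attains its upper limit and $(\phi_n,W_n)$ converges in distribution to some $(\phi,W)$. Here $W_n$ is restricted to the finite-dimensional span of $\oB$ and $\cT$, and $W$ is centred Gaussian with covariance $\langle\cdot,\cdot\rangle$. By Le Cam's third lemma, the rejection probability along a sequence with score $f$ in this span tends to $\EE[\phi\exp(W(f)-\|f\|^2/2)]$. This equals $\alpha$ for every $f=\beta^T\psi_m$. Differentiation at $\beta=0$ and linearity give $\EE[\phi W(h^*)]=0$. The limiting power is therefore
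\[
\alpha-\gamma\,\EE[\phi W(\oB)]+O(\gamma^2)=\alpha-\gamma\,\EE[\phi W(f^*)]+O(\gamma^2),
\]
with a remainder that is uniform in $\phi$. Subject to $0\le\phi\le1$ and $\EE[\phi]=\alpha$, the quantity $-\EE[\phi W(f^*)]$ is largest for $\phi=\mathbf 1(W(f^*)\le-z_\alpha\|f^*\|)$. It then equals $\Phi'(z_\alpha)\|f^*\|$, which is the derivative of $\Phi(\gamma\|f^*\|-z_\alpha)$ at $\gamma=0$.
\end{proof}

\begin{corollary}\label{cor:compare}
Assume \ref{B1} and \ref{B2} with $m_0=1$, and let the correct family satisfy the regularity conditions of \cite{DS}. Then \eqref{eq:compare} holds, and equality implies $\Zs-\Zc=o_\PP(1)$ under $H_0$. If the censoring distributions are equal and $1\in\cT$, both statistics are asymptotically equivalent to the two-sample log-rank statistic.
\end{corollary}

\begin{proof}
Write $\psi\coloneqq\psi_1$. We have $\|\oB\|^2=(n_B/n)V_1$ and $\langle\oB,\psi\rangle=(n_B/n)b$, and the Gram matrix of $\psi$ is $(n_A/n)(\mathcal I_A+\pi\mathcal I_B)$. This gives the formula for $\cE_{\mathrm{sel}}=\|f^*\|^2$.

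The proof of Theorem~1 in \cite{DS} shows that $M_{\mathrm{OSLR}}=n_B^{-1/2}M_B(\tmax)-\sqrt{n_B}\,b^T(\hat\bth_A-\bth_A)+o_\PP(1)$. We insert the usual expansion $\hat\bth_A-\bth_A=n_A^{-1}\mathcal I_A^{-1}\int\psi\,dM_A+o_\PP(n^{-1/2})$ (see Section~VI.1.2 of \cite{ABGK}) and obtain
\begin{equation}\label{eq:corr}
\Zc=\frac{W_n(f)}{\|f\|}+o_\PP(1),\qquad f\coloneqq(-\pi\,b^T\mathcal I_A^{-1}\psi,\ 1).
\end{equation}
Direct calculation gives $\|f\|^2=(n_B/n)(V_1+V_2)$, $\langle f,\oB\rangle=(n_B/n)V_1$ and $f\perp\cT$. Lemma~\ref{lem:lan}\ref{L1} yields the formula for $\cE_{\mathrm{corr}}$, and
\[
\sqrt{\cE_{\mathrm{corr}}}=\frac{\langle f,\oB\rangle}{\|f\|}=\frac{\langle f,f^*\rangle}{\|f\|}\le\|f^*\|,
\]
with equality only if $f/\|f\|=f^*/\|f^*\|$. With equal censoring and $1\in\cT$, the function $p=\pi/(1+\pi)$ is constant, so $h^*=p$. Also, $b^T\mathcal I_A^{-1}\psi$ is then the projection of $1$ onto $\cT$, which is $1$. Hence $f=(1+\pi)(\oB-p)$ and $f^*=\oB-p$.
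\end{proof}

\section{Derivation for the example}
The following calculation is of the kind used in \cite{HC,LP}. Let $\Lambda_0$ be exponential and $C_x=\tau_x$. Put $q_x\coloneqq\PP[\delta_x=1]$ and $\omega\coloneqq\pi q_B/q_A$. Let $\ell_x$ and $\sigma_x^2$ be the mean and the variance of $\log X_x$ given $\delta_x=1$.

\begin{proposition}\label{prop:aic}
For each $\mu\in\mathbb R$, there is a sequence of Weibull distributions satisfying $H_0$ along which the lower limit of $\PP[\Zc\le-z_\alpha]$ after AIC selection is at least \eqref{eq:aic}, with
\[
\vartheta\coloneqq\sqrt{\frac{\omega}{1+\omega}}\cdot\frac{\ell_B-\ell_A}{\sigma_A}.
\]
\end{proposition}

\begin{proof}
Write the Weibull hazard as $\exp(\theta_1+\theta_2(\log s-\ell_A))$. The Fisher information of group $A$ is then diagonal at $\Lambda_0$. Put $g\coloneqq(\log s-\ell_A,\,0)$ and $\xi\coloneqq W_n(g)/\|g\|$. The log-likelihood is concave, and its quadratic expansion shows that the likelihood ratio statistic for $\theta_2=0$ is $\xi^2+o_\PP(1)$. Up to an event of vanishing probability, the AIC thus selects the exponential family exactly if $\xi^2<2$. By \eqref{eq:corr}, the statistic for that family is $W_n(f)/\|f\|+o_\PP(1)$ with $f=(-\omega,1)$. We have
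\[
\langle f,g\rangle=0,\qquad\|f\|^2=\frac{n_B}{n}q_B(1+\omega),\qquad\|g\|^2=\frac{n_A}{n}q_A\sigma_A^2 .
\]
Now let $\theta_2=\mu/(\sqrt n\,\|g\|)$ in both groups. This sequence has score $\mu(\log s-\ell_A)/\|g\|$. By Lemma~\ref{lem:lan} and Le Cam's third lemma, $\xi$ and $W_n(f)/\|f\|$ are asymptotically independent and normal, with variance $1$ and means $\mu$ and $\vartheta\mu$. The probability that the exponential family is selected and the test rejects therefore tends to \eqref{eq:aic}.
\end{proof}

As the event rate tends to zero, $q_B/q_A\to\kappa$, $\ell_B-\ell_A\to\log\kappa$ and $\sigma_A\to1$. This gives the value of $\vartheta$ used in Section~\ref{sec:example}.

\end{document}
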